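# PAC-Learning Reversible Communicative Networks: The Price of Weaker Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** He (2021) studied classification on a network of $N$ communicating vertices. He assumed that each vertex approaches stationarity at speed $A\rho^k$ with $A=O(1/N)$, uniformly over the past, and conjectured that weaker conditions suffice. We determine how far this condition can be weakened. In general networks a constant $A$ already destroys uniform convergence. Under detailed balance, on any graph, both the uniformity and the factor $1/N$ can be dropped. Let $\tau=1/(1-\rho)\ge2$ and $A\ge1$, and let $N$ exceed $\tau d$ by a factor polylogarithmic in $AN$. The worst-case error for VC dimension $d$ then has order
$$\sqrt{\frac{\tau d}{N}\,\min\Big\{d,\ \log\Big(e+\frac{A^2N}{\tau d}\Big)\Big\}} .$$
In particular, the number of vertices needed can be quadratic in the VC dimension. The lower bound holds on a star, against every rule that learns from one batch.

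**Keywords:** PAC-Learnability, Reversible Markov Chains, Minimax Lower Bounds

## 1 Introduction

When the parties in a network react to one another, the examples they hold at a given moment are dependent. One may hope that learning remains possible if each party soon forgets the past. The obstacle is that a small influence shared by all parties does not average out.

He (2021) models this situation by a random graph process. At every timestamp each of $N$ vertices draws a labeled example, independently of the others given the past. Whatever the past, the law of a vertex $k$ steps later is within $A\rho^k$ of a fixed law $\pi$, where $A=k_0/N$. One hypothesis is fitted to each batch, and for classes of VC dimension $d$ the expected error is $O(\sqrt{d/N})$. The factor $1/N$ forces the effect of communication on a vertex to vanish as the network grows. The second open problem of that paper asks for weaker conditions.

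A simple example shows that, with no further assumption, $A$ can be raised to $\sqrt{d/N}$ and no higher. That example is strongly irreversible. Our main result gives the answer for reversible networks. Put
$$\tau=\frac1{1-\rho},\qquad L=\min\Big\{d,\ \log\Big(e+\frac{A^2N}{\tau d}\Big)\Big\},\qquad \Psi=\sqrt{\frac dN}+\min\Big\{A,\ \sqrt{\frac{\tau dL}{N}}\Big\}.$$
We require ergodicity only on average over the past and over the vertices. The worst-case error then has order $\Psi$, for every $\rho\ge1/2$ and $A>0$ such that
$$N\ \ge\ \tau d\,\log^2(eN+AN)\,\log^6N. \tag{S}$$
For fixed $\rho$, $d\le N^{1/4}$ and large $N$, the orders are as follows.

| Prefactor | General networks | Reversible networks |
|---|---|---|
| $A\le\sqrt{d/N}$ | $\sqrt{d/N}$ | $\sqrt{d/N}$ |
| $1\le A\le N^{O(1)}$ | $1$ | $\sqrt{d\min\{d,\log N\}/N}$ |
| $A=e^d$ | $1$ | $d/\sqrt N$ |

There are two main difficulties. **(1)** Reversibility expresses the change of the empirical measure through two martingales. Uniform bounds for martingales are governed by the complexities of adversarial online learning, which are large even for thresholds. We avoid these by proving that a reversible network moves diffusively on every VC class. **(2)** The lower bound needs a network in detailed balance that relaxes quickly, has identical marginals, and has fluctuations heavier than Gaussian. We build one from latent variables with exponential tails.

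## 2 Related Works

The first related line is learning from dependent data. Yu (1994) treats $\beta$-mixing sequences, and Abélès et al. (2024) assume that dependence decays with graph distance. Dagan et al. (2019) proved learnability under Dobrushin's condition. Chen et al. (2026) obtained the sharp rate $\sqrt{d/((1-a)N)}$ for Dobrushin coefficient $a<1$, which is the closest sharp result we know. We assume neither spatial decay nor small total influence, and our mixing condition concerns one vertex at a time. Their rate might suggest $\sqrt{\tau d/N}$ for our problem. Theorem 9 shows that this is false even when the whole network mixes in $O(\log N)$ steps.

The second line concerns reversible chains. Reversible synchronous dynamics go back to Kozlov and Vasilyev (1980). The forward–backward martingale decomposition is due to Lyons and Zheng (1988). Naor et al. (2006) used it to prove diffusive bounds, known as Markov type 2, in smooth Banach spaces and trees. Our Lemma 5 is an analogue for empirical measures on VC classes. The spectral step in Lemma 4 follows Roberts and Rosenthal (1997). It is classical that a spectral gap gives exponential tails and no better (Gromov and Milman, 1983; Bobkov and Ledoux, 1997), and this motivates our example. Its dynamics are a two-component Gibbs sampler (Liu et al., 1994).

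The third line concerns adaptive data. Rakhlin et al. (2015) characterize uniform martingale laws by sequential complexities. Our proof of Lemma 5 rebuilds covers from past data on dyadic time intervals, a device used by Blanchard (2025) in smoothed online learning. The likelihood-ratio step of our lower bound resembles packing arguments in differential privacy (Hardt and Talwar, 2010).

## 3 Preliminaries

Throughout, $N\ge2$, $d\ge1$, and $c,C$ denote positive universal constants.

### 3.1 Random Graph Process

Let $\mathcal Z=\mathbb X\times\{\pm1\}$, with $\mathbb X$ standard Borel. A *network* is a stationary Markov chain of batches $Z_t=(Z_{t,1},\dots,Z_{t,N})\in\mathcal Z^N$ satisfying two assumptions.

**Assumption 1 (Conditional Independence).** The transition kernel is a product, $\mathsf K(z,\cdot)=\bigotimes_j\mathsf K_j(z,\cdot)$.

**Assumption 2 (Common Marginal).** Every $Z_{t,j}$ has law $\pi$.

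The network *runs on* a graph if $\mathsf K_j(z,\cdot)$ depends only on the neighbors of $j$. This is the stationary Markov case of He's model, with all vertices active. He states conditional independence for pairs and uses it jointly. We assume the joint form.

### 3.2 Ergodic and Reversible Networks

Write $\epsilon_{k,j}(z)=TV\big(\mathbb P(Z_{k,j}\in\cdot\mid Z_0=z),\pi\big)$.

**Definition 1 (Ergodicity).** Let $A>0$ and $\rho\in(0,1)$. A network is *uniformly $(A,\rho)$-ergodic* if $\sup_{j,z}\epsilon_{k,j}(z)\le A\rho^k$ for all $k\ge1$. It is *mean $(A,\rho)$-ergodic* if $\frac1N\sum_j\mathbb E\,\epsilon_{k,j}(Z_0)\le A\rho^k$ for all $k\ge1$.

**Definition 2 (Reversibility).** The *entropy production* is $\Sigma=KL\big(\mathrm{Law}(Z_0,Z_1)\,\|\,\mathrm{Law}(Z_1,Z_0)\big)$. The network is *reversible* if $\Sigma=0$.

He's condition is uniform $(k_0/N,\rho)$-ergodicity. Synchronous Ising dynamics with symmetric couplings are a standard reversible example.

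### 3.3 Learning Theory

Let $\mathcal H$ have VC dimension at most $d$. We take it countable to avoid questions of measurability. Put $f_h(x,y)=\mathbf 1\{h(x)\ne y\}$, $\mathcal F=\{f_h:h\in\mathcal H\}$ and $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|$. Define
$$P_t=\frac1N\sum_j\delta_{Z_{t,j}},\qquad Q_t=\frac1N\sum_j\mathsf K_j(Z_t,\cdot),\qquad \Delta(\mathcal H)=\mathbb E\|P_0-\pi\|.$$
The excess risk of a classifier $g$ is $\pi f_g-\inf_{h\in\mathcal H}\pi f_h$.

He's empirical risk minimizer (ERM) fits $h_t$ to batch $t$, and its regret is the average of the $T$ excess risks. By stationarity, its expected regret for every $T$ equals the expected excess risk on one batch. This is at most $\Delta(\mathcal H)$, so it suffices to study one batch.

We use four classical facts (Vapnik and Chervonenkis, 1971; Dudley, 1978; Haussler, 1995; Devroye and Lugosi, 1995).

- **(F1)** $\mathcal F$ has at most $(n+1)^d$ traces on $n$ points.
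- **(F2)** For $0<\delta\le1$, $\mathcal F$ contains a $\delta$-net in $L^1(\pi)$ of cardinality at most $(e/\delta)^{Cd}$.
- **(F3)** If $P$ is the empirical measure of $N$ independent points, not necessarily identically distributed, then $\mathbb E\|P-\mathbb EP\|\le C\sqrt{d/N}$.
- **(F4)** For the class of all labelings of $d$ points, every learner given $N$ i.i.d. examples has expected excess risk at least $c\min\{1,\sqrt{d/N}\}$ for some distribution.

## 4 Fluctuations of Reversible Networks

This section states the tools for the upper bound. All proofs are in the appendix.

### 4.1 Forward and Backward Martingales

Let $\mu_t=P_t$ for even $t$ and $\mu_t=Q_t$ for odd $t$. Put $D_i=P_{2i+2}-Q_{2i+1}$ and $D_i'=P_{2i}-Q_{2i+1}$. The increments of $\mu_t$ are alternately $-D_i'$ and $D_i$, so
$$P_{2k}-P_0=\sum_{i=0}^{k-1}D_i-\sum_{i=0}^{k-1}D_i'. \tag{1}$$

**Lemma 3.** (a) Let $|\lambda|\le1$ and $a<b$, and let $\varphi:\mathcal Z\to[-1,1]$ be determined by $(Z_t)_{t\le2a}$. In every network,
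$$\mathbb E\exp\Big(\lambda N\sum_{i=a}^{b-1}D_i\varphi-\lambda^2N\sum_{i=a}^{b-1}Q_{2i+1}|\varphi|\Big)\le1.$$
(b) In a reversible network, the reflection $t\mapsto2k-t$ preserves the law of the process and exchanges $D_i$ with $D'_{k-1-i}$. Given $Z_{2i+1}$, the batches $Z_{2i}$ and $Z_{2i+2}$ are independent and have the same product law.

### 4.2 Variance

Let $\bar P_k=\mathbb E[P_{2k}\mid Z_0]$. For $k\ge1$, mean ergodicity gives
$$\mathbb E\,TV(\bar P_k,\pi)\le A\rho^{2k}. \tag{2}$$
For a single function, reversibility removes the prefactor.

**Lemma 4.** In a reversible, mean $(A,\rho)$-ergodic network, every bounded $\varphi$ and every $k\ge0$ satisfy
$$\mathbb E\big((\bar P_k-\pi)\varphi\big)^2\le\rho^{4k}\,\frac{\tau\,\pi\varphi^2}{N}.$$

### 4.3 VC Combinatorics

Write $\oplus$ for addition modulo two. Let $\mathcal G_r$ consist of the $\oplus$-sums of $2^r$ members of $\mathcal F$. Thus $\mathcal G_1$ is the class of disagreement sets.

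**Lemma 5 (Diffusive Motion).** In a reversible network, let $1\le k\le N$. With probability at least $1-1/N$, all $g\in\mathcal G_1$ and $0\le t,t'\le2k$ satisfy
$$\big|\sqrt{\mu_tg}-\sqrt{\mu_{t'}g}\big|\le C\sqrt{\frac{|t-t'|\,d\log^3N}{N}}.$$

**Remark.** No ergodicity is assumed. Adding one-step bounds would give a factor $|t-t'|$ instead of $\sqrt{|t-t'|}$. The proof bounds the speed of $\mathcal G_r$ by the square root of the speed of $\mathcal G_{r+1}$, and the square root compensates for the growth of the class.

## 5 Consistency Guarantees and Their Limits

### 5.1 General Networks

We first record what holds without reversibility.

**Proposition 6.** (a) Every mean $(A,\rho)$-ergodic network satisfies $\Delta(\mathcal H)\le C\sqrt{d/N}+A$.

(b) It also satisfies $\Delta(\mathcal H)\le C\tau\sigma\log(e+A/\sigma)$, where $\sigma=\sqrt{(d+\Sigma)/N}$.

(c) For $0<\epsilon\le1/2$ there are a uniformly $(\epsilon,1/2)$-ergodic network on a star and a class of two hypotheses with $\Sigma\le2N\epsilon^2$ and $\Delta(\mathcal H)\ge\epsilon/4$.

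**Remark.** By (a), (c) and (F4), the worst case of $\Delta$ for $\rho\ge1/2$ has order $\min\{1,\sqrt{d/N}+A\}$. For fixed $A$, $d$ and $\rho\ge1/2$, uniform convergence holds whenever $\Sigma=o(N)$. It can fail under any linear budget for $\Sigma$.

### 5.2 Reversible Networks

**Theorem 7 (Upper Bound).** Every reversible, mean $(A,\rho)$-ergodic network satisfies
$$\Delta(\mathcal H)\le C\sqrt{\frac{\tau dL}{N}}+C\,\frac{\tau d\log(eN+AN)\log^3N}{N}.$$
Moreover, $\Delta(\mathcal H)\le C\Psi$ if either (S) holds or $|\mathcal H|\le2^d$.

This proves He's conjecture for reversible networks, with no restriction on the graph.

### 5.3 A Matching Lower Bound

Fix integers $s,\ell,B\ge1$. With $c_0\le1/\sqrt8$ a small universal constant, put
$$M=2^\ell,\qquad m=s\ell,\qquad \gamma=\min\{c_0\sqrt{B/N},\ 1/(2m)\}.$$
Define two laws on $\{-m,\dots,m\}$:
$$p^0(\theta)\propto2^{-|\theta|/(2s)},\qquad p^1(\theta)\propto2^{\theta/(2s)}.$$

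The unknown target is $a\in[M]^B$. A latent array $\Theta=(\Theta_{b,i})_{b\in[B],\,i\in[M]}$ has independent entries, with law $p^1$ if $i=a_b$ and $p^0$ otherwise. Represent it as $\Theta=\phi_a(U)$, with $U$ uniform on $[0,1]$.

Given $\Theta$, an *example* $W=(b,v,y)\in[B]\times\{\pm1\}^M\times\{\pm1\}$ is drawn as follows. The block $b$ and the label $y$ are independent and uniform. Given these, the *signs* $yv_i$ are independent with means $\gamma\Theta_{b,i}$. Let $\nu_a$ be the unconditional law of $W$. Let $\mathcal J_a$ be the joint law of $U$ and $N-1$ conditionally independent examples.

Each vertex of a star holds a pair $(U,W)=(u,b,v,y)$, read as the feature $(u,b,v)$ and the label $y$. All vertices update simultaneously.

- A leaf draws a fresh uniform $U$. It draws $W$ using the array encoded by the hub's current $U$.
- The hub draws a fresh $W\sim\nu_a$. It draws $U$ from its conditional law under $\mathcal J_a$ given the leaves' current examples.

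The class consists of the $M^B$ hypotheses $h_a(u,b,v)=v_{a_b}$.

The relaxation of this network reduces to a one-dimensional chain. For $p\in\{p^0,p^1\}$, let $\mathsf S_n$ be the following kernel: from $\theta$, draw $n$ independent signs of mean $\gamma\theta$, then resample $\theta$ from its posterior under the prior $p$. Let $\kappa_n\le1$ be the norm of $\mathsf S_n$ on mean-zero functions in $L^2(p)$.

**Lemma 8.** Let $\rho\ge1/2$ and $s\le s_\tau:=\max\{1,\lfloor\sqrt{\tau/2048}\rfloor\}$. If $n\sim\mathrm{Bin}(N-1,1/B)$, then $\mathbb E\kappa_n\le\rho^2$.

**Theorem 9 (Lower Bound).** Let $A>0$ and $\rho\in[1/2,1)$.

(a) There are a class with $|\mathcal H|\le2^d$ and a family of reversible, mean $(A,\rho)$-ergodic networks on a star with the following property. Every rule mapping one batch to a classifier, even a randomized and improper one, has expected excess risk at least $c\min\{1,\Psi\}$ on some member of the family.

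(b) If $A\ge(6d\tau)^2$, the same holds for uniformly $(A,\rho)$-ergodic networks, with the bound
$$c\min\Big\{1,\sqrt{\tau d\min\{d,\log A\}/N}\Big\}.$$
In these networks even the joint law of $Z_k$ is within $A\rho^k$ of stationarity from every initial state.

**Remark.** Each block has one useful coordinate and $2^\ell-1$ decoys. The bias of a decoy has scale $\sqrt{\tau B/N}$ and exponential tails. The largest bias is therefore about $\ell$ times that scale, where Gaussian tails would give $\sqrt\ell$. With $B\approx d/\ell$ this is $\sqrt{\tau d\ell/N}$. The prefactor grows exponentially in $\ell$, which explains the form of $L$.

Theorems 7 and 9 together give the sharp rate.

**Corollary 10 (ERM on Reversible Networks).** Assume $\rho\ge1/2$ and (S). Consider all reversible, mean $(A,\rho)$-ergodic networks and all classes of VC dimension at most $d$. The worst-case values of $\Delta(\mathcal H)$, of the expected regret of ERM for any $T$, and of the one-batch minimax excess risk all have order $\Psi$. The same holds under uniform ergodicity if $A\ge\max\{N,(6d\tau)^2\}$.

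## 6 Open Problems and Future Work

1. Under uniform ergodicity with a small prefactor, such as constant $A$, we do not know whether the factor $L$ is necessary.
2. We do not know whether (S) can be removed for all VC classes. In particular, does $\Delta(\mathcal H)\le Cd\sqrt{\tau/N}$ hold for reversible networks with no dependence on $A$?
3. Our lower bound concerns rules that use one batch per hypothesis, as He's ERM does. The sharp rate for a learner that pools $T$ batches remains open.

## 7 Conclusions

In general networks, the prefactor $k_0/N$ in He's condition can be improved to $\sqrt{d/N}$ and no further. Under detailed balance, averaged ergodicity with a large prefactor suffices. For $A\ge1$ and under (S), the worst-case error exceeds the independent rate by a factor of order exactly $\sqrt{\tau L}$, and no rule that learns from one batch avoids this loss.

## Appendix A. Proof of Lemma 3

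(a) For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence a random variable $\xi\in[-1,1]$ satisfies $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2\mathbb E|\xi|}$. By Assumption 1, for $i\ge a$,
$$\mathbb E\big[e^{\lambda ND_i\varphi}\mid(Z_t)_{t\le2i+1}\big]\le e^{\lambda^2NQ_{2i+1}|\varphi|}.$$
Apply this for $i=b-1,\dots,a$ in turn.

(b) A stationary reversible chain has the same law as its time reversal. So, given $Z_{2i+1}$, both neighboring batches have law $\mathsf K(Z_{2i+1},\cdot)$. They are conditionally independent by the Markov property. The exchange of $D_i$ and $D'_{k-1-i}$ follows from their definitions. ∎

## Appendix B. Proof of Lemma 4

Let $F(z)=\frac1N\sum_j\varphi(z_j)-\pi\varphi$. The operator $\mathsf K$ is self-adjoint on $L^2$ of the stationary law. By (2), for all $k\ge1$,
$$\langle F,\mathsf K^{2k}F\rangle\le\|F\|_\infty\|\mathsf K^{2k}F\|_1\le4\|\varphi\|_\infty^2A\rho^{2k}.$$
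Letting $k\to\infty$ shows that the spectral measure of $F$ is supported in $[-\rho,\rho]$. Hence $\|\mathsf K^nF\|_2\le\rho^n\|F\|_2$ for all $n$. By Assumption 1,
$$\|F\|_2^2=\|\mathsf KF\|_2^2+\mathbb E\,\mathrm{Var}(F(Z_1)\mid Z_0)\le\rho^2\|F\|_2^2+\pi\varphi^2/N.$$
Thus $\|F\|_2^2\le\tau\,\pi\varphi^2/N$. Since $(\bar P_k-\pi)\varphi=\mathsf K^{2k}F(Z_0)$, the lemma follows. ∎

## Appendix C. Proof of Lemma 5

For $r\ge1$ put $w_r=C_12^rd\log N$, with $C_1$ large. Let $v_r$ be the least number such that
$$\big(\sqrt{\mu_tg}-\sqrt{\mu_{t'}g}\big)^2\le v_r|t-t'|/N\qquad\text{for all }g\in\mathcal G_r,\ 0\le t,t'\le2k.$$
It is random, and $v_r\le N$. We must show that $v_1\le Cd\log^3N$ with probability at least $1-1/N$.

Enumerate $\mathcal G_r$. For $g\in\mathcal G_r$, let $g^a$ be the first member that agrees with $g$ on the batch $Z_{2a}$. By (F1), $g^a$ ranges over at most $(N+1)^{2^rd}$ functions, and this list is determined by $Z_{2a}$. Since $g\oplus g^a\in\mathcal G_{r+1}$ and $\mu_{2a}(g\oplus g^a)=0$,
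$$\mu_t|g-g^a|\le v_{r+1}|t-2a|/N. \tag{3}$$

**Step 1: two events.** Fix $r$ and write $w=w_r$. The first event is that
$$\Big|\sum_{i=a}^{b-1}D_i\varphi\Big|\le2\Big(\frac wN\sum_{i=a}^{b-1}Q_{2i+1}|\varphi|\Big)^{1/2}+\frac wN \tag{4}$$
for all $0\le a'\le a<b\le k$, $g\in\mathcal G_r$ and $\varphi\in\{g^a,\ g^a-g^{a'}\}$.

Let $V\le N$ denote the sum on the right of (4). Apply Lemma 3(a) and Markov's inequality with $\lambda=\pm1/q$, for each $q\in[N]$. Outside an event of probability at most $4Nk^3(N+1)^{2^{r+1}d}e^{-w}$, the left side of (4) is at most $V/q+wq/N$ for all these choices. Taking $q=\max\{1,\lceil\sqrt{NV/w}\rceil\}$ gives (4).

The second event is that, for all $i<k$ and $\psi\in\mathcal G_{r+1}$,
$$P_{2i}\psi=0\quad\Longrightarrow\quad P_{2i+2}\psi<w/N\ \text{ and }\ Q_{2i+1}\psi<2w/N. \tag{5}$$
By Lemma 3(b), swapping the $j$th entries of $Z_{2i}$ and $Z_{2i+2}$ at random, independently for each $j$, preserves their joint law. A fixed trace with at least $w$ ones has all of them in the second batch with probability at most $2^{-w}$. So, for a given $i$, the first conclusion fails with probability at most $(2N+1)^{2^{r+1}d}2^{-w}$.

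If the second conclusion fails, choose a witness $\psi$ as a function of $(Z_{2i},Z_{2i+1})$. Conditionally, $NP_{2i+2}\psi$ has mean at least $2w\ge8$ and variance at most its mean. By Chebyshev's inequality it is at least $w$ with probability at least $1/2$. So the second failure is at most twice as likely as the first.

For large $C_1$, the two events fail with total probability at most $N^{-2^r}/4$. Hence, with probability at least $1-1/N$, they hold for every $r\ge1$, both for the process and for its reflection. We work on this event.

**Step 2: chaining in time.** Write $v=v_{r+1}$, and fix $g\in\mathcal G_r$ and $0\le a<b\le k$. For $a<n<b$, let $\omega(n)$ be the largest power of two dividing $n-a$, and put $n^-=n-\omega(n)$. The sequence $i,i^-,i^{--},\dots$ ends at $a$. It passes through $n$ exactly when $n\le i<n+\omega(n)$. Telescoping along it gives
$$\sum_{i=a}^{b-1}D_ig=\sum_{i=a}^{b-1}D_ig^a+\sum_{a<n<b}\ \sum_{i=n}^{\min\{n+\omega(n),\,b\}-1}D_i(g^n-g^{n^-})+\sum_{i=a}^{b-1}D_i(g-g^i).$$
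We bound the three parts.

- In the first, (3) gives $Q_{2i+1}g^a\le Q_{2i+1}g+2(b-a)v/N$, and we apply (4).
- In the second, (3) gives $Q_{2i+1}|g^n-g^{n^-}|\le6\omega(n)v/N$. By (4), the $n$th inner sum has absolute value at most $(5\omega(n)\sqrt{wv}+w)/N$. Also $\sum_n\omega(n)\le(b-a)(1+\log_2N)$.
- In the third, each term has absolute value at most $3w/N$ by (5).

Therefore
$$\Big|\sum_{i=a}^{b-1}D_ig\Big|\le2\Big(\frac wN\sum_{i=a}^{b-1}Q_{2i+1}g\Big)^{1/2}+\frac{C(b-a)}N\big(w+\sqrt{wv}\log N\big). \tag{6}$$
Reflection leaves $v$ unchanged, so (6) also holds for $D_i'$.

**Step 3: closing the recursion.** Fix $t<t'$. Let $q^*$ and $q_*$ be the maximum and minimum of $\mu_ug$ over $t\le u\le t'$. Up to sign, $q^*-q_*$ is a sum of consecutive $D_ig$ minus a sum of consecutive $D_i'g$. There are at most $t'-t$ terms, and each has $2i+1\in[t,t']$. By (6),
$$q^*-q_*\le\sqrt{xq^*}+x,\qquad x=C(t'-t)\big(w+\sqrt{wv}\log N\big)/N.$$
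This implies $\sqrt{q^*}-\sqrt{q_*}\le2\sqrt x$. Indeed, the claim is immediate if $q^*\le x$, and otherwise we divide by $\sqrt{q^*}$. Hence
$$v_r\le C\big(w_r+\sqrt{w_rv_{r+1}}\log N\big)\qquad\text{for all }r\ge1.$$
The number $X=\sup_rv_r/w_r$ is finite, and $w_{r+1}=2w_r$. So $X\le C(1+\sqrt{2X}\log N)$, which gives $X\le C\log^2N$. Thus $v_1\le Cd\log^3N$. ∎

## Appendix D. Proof of Proposition 6

(a) Applying (F3) given $Z_0$ yields $\mathbb E\|P_1-Q_0\|\le C\sqrt{d/N}$. Mean ergodicity yields $\mathbb E\|Q_0-\pi\|\le A$.

(b) By (F3) and McDiarmid's inequality, both applied given $Z_0$, every $\lambda>0$ satisfies
$$\log\mathbb Ee^{\lambda\|P_1-Q_0\|}\le C\lambda\sqrt{d/N}+\lambda^2/(8N).$$
Exchanging coordinates shows that $KL(\mathrm{Law}(Z_1,Z_0)\,\|\,\mathrm{Law}(Z_0,Z_1))=\Sigma$. The Donsker–Varadhan inequality therefore gives
$$\lambda\,\mathbb E\|P_0-Q_1\|\le\Sigma+C\lambda\sqrt{d/N}+\lambda^2/(8N).$$
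With $\lambda=N\sigma$ we obtain $\mathbb E\|D_i'\|\le C\sigma$. Also $\mathbb E\|D_i\|\le C\sigma$ by (F3). Now (1), Jensen's inequality and (2) give $\Delta(\mathcal H)\le Ck\sigma+A\rho^{2k}$. Take $k=\lceil\tau\log(e+A/\sigma)\rceil$ and use $\rho\le e^{-1/\tau}$.

(c) Let $\mathbb X=\{\pm1\}$. At each step all features and the hub's label are fresh fair signs. Each leaf's label has mean $\epsilon$ times the hub's previous feature. Then $\pi$ is uniform, $\epsilon_{1,j}\le\epsilon/2$, and $\epsilon_{k,j}=0$ for $k\ge2$.

For the two constant classifiers, $\Delta(\mathcal H)$ is half the expected absolute value of the average label. This is at least $\epsilon(N-1)/(2N)\ge\epsilon/4$. Finally, by stationarity,
$$\Sigma=\mathbb E\log\frac{\mathsf K(Z_0,Z_1)}{\mathsf K(Z_1,Z_0)}=(N-1)\frac\epsilon2\log\frac{1+\epsilon}{1-\epsilon}\le2N\epsilon^2.\qquad∎$$

## Appendix E. Proof of Theorem 7

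Put $k_*=\lceil\tau\log(eN+AN)\rceil$ and $\eta=C_2k_*d\log^3N/N$, with $C_2$ large. For the first claim we may assume $\eta\le1$, so that $k_*\le N$. Note that $A\rho^{2k_*}\le1/N$.

**Step 1: sets of small measure.** On the event of Lemma 5, $P_0g\le2P_{2k_*}g+\eta/2$ for all $g\in\mathcal G_1$. Hence
$$\mathbb E\sup_{g\in\mathcal G_1}(P_0g-2P_{2k_*}g)\le\eta/2+1/N.$$
By Jensen's inequality we may replace $P_{2k_*}$ by $\bar P_{k_*}$. Then (2) gives $\mathbb E\sup_g(P_0g-2\pi g)\le\eta$. By stationarity and Jensen's inequality, the same bound holds for every $P_t$ and for $Q_t=\mathbb E[P_{t+1}\mid Z_t]$. Therefore
$$\mathbb E\sup\{\mu_tg:\ g\in\mathcal G_1,\ \pi g\le\delta\}\le2\delta+\eta. \tag{7}$$

**Step 2: chaining over the class.** Let $\delta_l=4^{-l}$, and let $l_*\le\log_4N$ be the largest $l$ with $\delta_l\ge\eta$. For $f\in\mathcal F$, let $f_l$ be its nearest point in a $\delta_l$-net from (F2). By (7),
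$$\mathbb E\sup_f|(P_0-\pi)(f-f_{l_*})|\le C\eta.$$

Put $\mathcal L_0=\{f_0:f\in\mathcal F\}$ and $\mathcal L_l=\{f_l-f_{l-1}:f\in\mathcal F\}$ for $1\le l\le l_*$. Then $\log(2|\mathcal L_l|)\le u_l:=Cd(l+1)$. Every $\varphi\in\mathcal L_l$ has $\pi|\varphi|\le5\delta_l$. Moreover $\mathbb E\max_{\varphi\in\mathcal L_l}Q_{2i+1}|\varphi|\le11\delta_l$, by (7) for $l\ge1$ and trivially for $l=0$.

Lemma 3(a), with both signs of $\lambda$, now gives for every $k\ge1$ and $0<\lambda\le1$
$$\mathbb E\max_{\varphi\in\mathcal L_l}\Big|\sum_{i<k}D_i\varphi\Big|\le11\lambda k\delta_l+\frac{u_l}{\lambda N}.$$
The same holds for $D_i'$ by reflection. Optimize over $\lambda$, then use (1) and Jensen's inequality:
$$\mathbb E\max_{\varphi\in\mathcal L_l}|(P_0-\bar P_k)\varphi|\le C\sqrt{k\delta_lu_l/N}+Cu_l/N. \tag{8}$$
The terms $u_l/N$ sum to at most $C\eta$.

**Step 3: two choices of the lag.** First use one lag at all levels. Summing (8) and applying (2) to the functions $f_{l_*}$ gives
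$$\Delta(\mathcal H)\le C\sqrt{kd/N}+A\rho^{2k}+C\eta.$$
Take $k=\lceil\tau\Lambda\rceil$ with $\Lambda=\log(e+A^2N/(\tau d))$. Then $A\rho^{2k}\le Ae^{-\Lambda/2}\le\sqrt{\tau d/N}$, so $\Delta(\mathcal H)\le C\sqrt{\tau d\Lambda/N}+C\eta$.

Next use the lag $k=\lceil\tau u_l\rceil$ at level $l$. By Lemma 4,
$$\mathbb E\max_{\varphi\in\mathcal L_l}|(\bar P_k-\pi)\varphi|\le\big(|\mathcal L_l|\,\rho^{4k}\cdot5\tau\delta_l/N\big)^{1/2}\le\sqrt{5\tau\delta_l/N}.$$
Adding (8) and summing over levels gives
$$\Delta(\mathcal H)\le C\sum_lu_l\sqrt{\tau\delta_l/N}+C\eta\le Cd\sqrt{\tau/N}+C\eta.$$
The smaller of the two bounds is the first claim.

Under (S) we have $\eta\le C\sqrt{\tau d/N}$, so $\Delta(\mathcal H)\le C\sqrt{\tau dL/N}$.

If instead $|\mathcal H|\le2^d$, skip Step 1 and use the single level $\mathcal L_0=\mathcal F$. Then $d/N$ replaces $\eta$. The same conclusion follows for $d\le N$, and it is trivial for $d>N$.

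In either case, combining with Proposition 6(a) gives $\Delta(\mathcal H)\le C\Psi$. ∎

## Appendix F. Proof of Lemma 8

Let $\theta\sim p$, and let $\xi$ be the vector of $n$ signs, with conditional law $q_\theta$. Since $\gamma m\le1/2$, one sign has $\chi^2$-divergence at most $4\gamma^2/3$ between consecutive values of $\theta$. Pinsker's inequality gives $TV(q_\theta,q_{\theta+1})\le\gamma\sqrt n$.

The operator $\mathsf S_n$ is self-adjoint and positive semidefinite, and
$$\langle f,(I-\mathsf S_n)f\rangle=\mathbb E\,\mathrm{Var}(f(\theta)\mid\xi). \tag{9}$$
Revealing more information can only decrease the right side. Let $\theta_0$ be the mode of $p$. Each step away from $\theta_0$ multiplies $p$ by $2^{-1/(2s)}$. By the definition of $s_\tau$, one of the following cases applies.

**Case $2048s^2\le\tau$.** For an edge $e=\{\theta,\theta+1\}$ of the support, put $p_e=\min\{p(\theta),p(\theta+1)\}$ and $\nabla_ef=f(\theta+1)-f(\theta)$. Let $\mathcal D(f)=\sum_ep_e(\nabla_ef)^2$.

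The mass beyond $e$, as seen from $\theta_0$, is at most $p_e/(1-2^{-1/(2s)})\le4sp_e$. If $f(\theta_0)=0$, then telescoping and Cauchy–Schwarz give
$$\mathbb Ef^2\le4s\sum_ep_e|\nabla_e(f^2)|\le8s\sqrt{\mathcal D(f)\,\mathbb Ef^2}.$$
Hence $\mathrm{Var}f\le64s^2\mathcal D(f)$ for every $f$.

Now reveal one of the pairs $\{\theta-1,\theta\}$ and $\{\theta,\theta+1\}$, chosen by a fair coin. Given an edge $e=\{\theta,\theta+1\}$ and a value of $\xi$, the endpoints have weights $x=\frac12p(\theta)q_\theta(\xi)$ and $x'=\frac12p(\theta+1)q_{\theta+1}(\xi)$. Their contribution to the expected conditional variance is
$$\frac{xx'}{x+x'}(\nabla_ef)^2\ge\tfrac12\min\{x,x'\}(\nabla_ef)^2.$$
Summing shows that (9) is at least $\frac14(1-\gamma\sqrt n)\mathcal D(f)$.

With probability at least $1/2$ we have $n\le2N/B$. Then $\gamma\sqrt n\le1/2$, so $\kappa_n\le1-1/(512s^2)$. Therefore $\mathbb E\kappa_n\le1-1/(1024s^2)\le1-2/\tau\le\rho^2$.

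**Case $s=1$.** Let $f$ have mean zero and norm one. Reveal an interval $\mathcal I$ of $J$ consecutive integers, chosen uniformly among those containing $\theta$.

The laws $q_\theta$ with $\theta\in\mathcal I$ share a component of mass at least $1-J\gamma\sqrt n$. Reveal also whether $\xi$ came from that component. If it did, the posterior is $p(\cdot\mid\mathcal I)$. So (9) is at least $(1-J\gamma\sqrt n)\,\mathbb E\,\mathrm{Var}(f\mid\mathcal I)$, which gives
$$\langle f,\mathsf S_nf\rangle\le J\gamma\sqrt n+\frac1J\sum_{\mathcal I}\frac{\big(\sum_{\theta\in\mathcal I}p(\theta)f(\theta)\big)^2}{p(\mathcal I)}.$$

For $z\ne\theta_0$ in the support, let $\zeta(z)=p(z)^{-1/2}\sum p(\theta)|f(\theta)|$, where the sum runs over $\theta$ at or beyond $z$ as seen from $\theta_0$. Put $\zeta=0$ off the support. On each side of $\theta_0$, $\zeta$ is a convolution of $\sqrt p\,|f|$ with the sequence $(2^{-i/4})_{i\ge0}$. Young's inequality gives $\sum_z\zeta(z)^2\le C$.

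If $\theta_0\notin\mathcal I$, the summand above is at most $\zeta(z)^2$, where $z$ is the endpoint of $\mathcal I$ nearest to $\theta_0$. If $\theta_0\in\mathcal I$, we use that $f$ has mean zero and that $p(\mathcal I)\ge p(\theta_0)$. The summand is then at most $2\zeta(z)^2+2\zeta(z')^2$, where $z,z'$ are the two integers adjacent to $\mathcal I$.

Each integer is used at most twice, so $\kappa_n\le J\gamma\sqrt n+C/J$. Thus $\mathbb E\kappa_n\le Jc_0+C/J$. Choosing $J$ large and then $c_0$ small makes this at most $1/4\le\rho^2$. ∎

## Appendix G. Proof of Theorem 9

A network of i.i.d. examples is reversible and meets all the ergodicity requirements. So (F4) settles the case $d>N$, and we assume $d\le N$. Use the construction of Section 5.3 with $s\le s_\tau$, $\ell\le d$ and $B=\lfloor d/\ell\rfloor$. Then $|\mathcal H|=2^{\ell B}\le2^d$.

**Step 1: reversibility.** Call the leaves' $U$'s and the hub's $W$ *idle*. They are always drawn afresh and are never read. Start with the hub's $U$ uniform and the leaves' examples distributed as under $\mathcal J_a$. Take these two parts and the idle coordinates to be independent.

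Consider two pairs: the hub's $U$ at time $0$ with the leaves' examples at time $1$, and the hub's $U$ at time $1$ with the leaves' examples at time $0$. They are independent samples of $\mathcal J_a$, and the idle coordinates are independent of both. This description is symmetric in the two times, so the chain is stationary and reversible. Each vertex has law $\pi_a=\mathrm{Leb}\otimes\nu_a$.

**Step 2: ergodicity.** Let $\Theta^{(t)}$ be the array encoded by the hub at time $t$. Given $Z_0$, the arrays at even times and at odd times form two independent Markov chains.

The leaves' blocks at times $t\ge1$ are i.i.d. Given these blocks, the entries of each chain evolve independently. In one double step, entry $(b,i)$ moves by $\mathsf S_n$, where $n$ is the number of leaves in block $b$ at the intermediate time.

Since $2\ell\le M$, both priors have $\min_\theta p(\theta)\ge1/((2m+1)M)\ge1/(2sM^2)$. After $r$ double steps from any start, the total variation distance of one entry from its prior is therefore at most
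$$\tfrac12(\min p)^{-1/2}\kappa_{n_1}\cdots\kappa_{n_r}\le M\sqrt s\,\kappa_{n_1}\cdots\kappa_{n_r}.$$
Sum over entries and average over the independent counts, using Lemma 8. With $r=\lfloor t/2\rfloor$, this shows that $\Theta^{(t)}$ is within $BM^2\sqrt s\,\rho^{t-1}$ of its prior from every start.

For $k\ge1$, the batch $Z_k$ is generated from $\Theta^{(k)}$ and $\Theta^{(k-1)}$ by a fixed kernel. As $\rho\ge1/2$,
$$\sup_zTV\big(\mathrm{Law}(Z_k\mid Z_0=z),\ \mathrm{Law}(Z_0)\big)\le6BM^2\sqrt s\,\rho^k. \tag{10}$$

Leaves satisfy a better bound on average. Condition also on the blocks before time $k$, and on the array at whichever of the times $0,1$ has the parity of $k-1$. This can only increase the mean distance to $\pi_a$. Given its block and label, a leaf at time $k$ then has $M$ independent signs. In the stationary chain, the mean of each sign differs from its stationary value by at most $\gamma m\,\kappa_{n_1}\cdots\kappa_{n_r}$ in $L^2$, where $2r\ge k-2$. Hence, for a leaf $j$,
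$$\mathbb E\,\epsilon_{k,j}(Z_0)\le\tfrac12M\gamma m\rho^{k-2}\le M^2s\sqrt{B/N}\,\rho^k.$$
Use (10) for the hub, and recall that $B\le d\le N$. The network is mean ergodic with rate $\rho$ and prefactor at most
$$7\cdot4^\ell s\sqrt{d/N}. \tag{11}$$

**Step 3: risk.** The law $p^0$ has mean zero. Under $p^1$, the probabilities of $|\theta|$ increase on $\{0,\dots,m\}$, so $|\theta|\ge m/2$ with probability at least $1/2$. Hence
$$\mathbb E_{p^1}\theta=\mathbb E_{p^1}\Big[|\theta|\tanh\frac{|\theta|\log2}{2s}\Big]\ge\frac m4\tanh\frac{\log2}4\ge\frac m{25}.$$
Put $\beta=\gamma\,\mathbb E_{p^1}\theta\in[\gamma m/25,\ 1/2]$. Then $\nu_a$ has density $1+\beta yv_{a_b}$ with respect to the uniform law.

For any classifier $g$, put $\hat g_b(i)=\mathbb E[g(u,b,v)v_i]$, with $u$ and $v$ uniform. Bessel's inequality gives $\sum_i\hat g_b(i)^2\le1$. The excess risk of $g$ under $\pi_a$ is
$$\frac\beta2\Big(1-\frac1B\sum_b\hat g_b(a_b)\Big).$$

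Draw $a$ uniformly and observe one batch. Its $U$-coordinates are independent of $a$ and of the examples. The likelihood of $a$ factorizes over blocks, and the factor for $a_b=i$ has two parts.

- The leaves contribute the ratio of the likelihoods of their $(b,i)$ signs under $p^1$ and under $p^0$. It lies between $\min p^1/p^0$ and $\max p^1/p^0$, and these differ by the factor $2^{m/s}=M$.
- The hub's example contributes a factor in $[1/2,3/2]$.

So any two values of $a_b$ have posterior odds at most $3M$. Each value thus has posterior probability at most $3M/(4M-1)\le6/7$. By Cauchy–Schwarz, the output $g$ of any rule satisfies $\mathbb E\,\hat g_b(a_b)\le\sqrt{6/7}$. Since $B\ge d/(2\ell)$, the expected excess risk for some $a$ is at least
$$c\gamma m\ge c\min\{1,\ s\sqrt{d\ell/N}\}. \tag{12}$$

**Step 4: parameters.** For (a), put $\alpha=A\sqrt{N/d}$. If $\alpha<28$, then $\Psi\le29\sqrt{d/N}$ and (F4) suffices. Otherwise take
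$$s=\min\{s_\tau,\ \lfloor\alpha/28\rfloor\},\qquad \ell=\min\{d,\ \lfloor\log_4(\alpha/(7s))\rfloor\}\ge1.$$
Then (11) is at most $A$.

If $s=\lfloor\alpha/28\rfloor$, then $s\sqrt{d\ell/N}\ge A/56$. Otherwise $s=s_\tau$, so $c\sqrt\tau\le s\le\sqrt\tau$. Since $\alpha/(7s)\ge4$, we then have $\ell\ge c\min\{d,\log(e+\alpha^2/\tau)\}=cL$. In both cases also $s\sqrt{d\ell/N}\ge\sqrt{d/N}$. So (12) is at least $c\min\{1,\Psi\}$.

For (b), take $s=s_\tau$ and $\ell=\min\{d,\lfloor\log_4\sqrt A\rfloor\}\ge1$. The prefactor in (10) is at most $6d\tau\sqrt A\le A$, and (12) gives the stated bound. ∎
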